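\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\slack}{sl}
\DeclareMathOperator{\sd}{sd}

\title{Ellipsoid Separation to High Accuracy\\ in $\tO(n+d)$ Matrix--Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hough and Vavasis showed that FISTA separates two families of normalized ellipsoids, $n$ in total, in $O(\sqrt n/\delta)$ iterations when their convex hulls are at distance $\delta$. Each iteration multiplies vectors by the matrix of every ellipsoid. We give a randomized algorithm that finds a separating hyperplane in $\R^d$ with $\tO(n+d)$ products with the individual matrices and their transposes. The hidden factors are logarithmic in $n$, $d$ and $1/\delta$. The term $d$ can be replaced by $\log(1/\alpha)$, where $\alpha$ is the solid angle of the cone of separators. The bound $\tO(n+d)$ also holds for approximating the dual part of the infimal displacement vector, and for bounded, strictly feasible second-order cone programs with $d$ variables and $n$ cones of any dimension. It is optimal up to the logarithmic factors: on instances with $\delta\ge d^{-6}$, randomized algorithms need $\Omega(n+d)$ products, and deterministic algorithms need $\Omega(nd^{1/3})$ if $n\ge5d^{1/3}$. These bounds count products only. The remaining work of the algorithm is much heavier than that of FISTA.
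\end{abstract}

\section{Introduction}
In the ellipsoid separation problem (ESP) we are given $n$ ellipsoids $\{c_i+A_ip:\|p\|\le1\}$ in $\R^d$, divided into two classes, and must find a hyperplane lying strictly between the classes. The problem models classification of uncertain data \cite{SBS}. Following work on infeasible linear programs \cite{ADLL}, Jiang, Moursi and Vavasis \cite{JMV} read such a hyperplane off the infimal displacement vector (IDV) of the primal-dual hybrid gradient method (PDHG). Hough and Vavasis \cite{HV} made the approach quantitative. For normalized data, their averaged FISTA residual separates after $O(\sqrt n/\delta)$ iterations, where $\delta$ is the distance between the convex hulls of the classes. These methods use the matrices only through products $A_ip$ and $A_i^Tw$, and the bound of \cite{HV} amounts to $O(n^{3/2}/\delta)$ such products. We ask how many products the problem requires.

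The earlier bounds known to us are either polynomial in $1/\delta$ or at least $nd$. Kalantari's Triangle Algorithm \cite{Kal} uses $O(n/\delta^2)$ products and Nesterov's smoothing \cite{Nes} uses $\tO(n/\delta)$. The method of Carmon et al.\ \cite{CJJS}, applied to smoothed support functions, uses $\tO(n\delta^{-2/3}+\sqrt n/\delta)$. Cutting-plane methods such as \cite{BV} depend logarithmically on $\delta$, but they check all $n$ ellipsoids at each of $\tO(d)$ points. This is no better than reading every matrix with $nd$ products. Faster methods exist for separating points \cite{KOS}, and for tall linear programs and their extension to blocks of bounded dimension \cite{BLSS,LPTWY}. The block describing an ellipsoid, however, has dimension $d+1$.

We show that $\tO(n+d)$ products suffice with high probability (Theorem~\ref{thm:esp}). Here and below, $\tO$ hides factors polylogarithmic in $n$, $d$ and the reciprocals of the margin, the accuracy and the failure probability. When $n\ge d$, this is as many products as a polylogarithmic number of FISTA iterations. The result follows from a theorem on arbitrary conic systems, whose bound involves the barrier parameters of the cones and the solid angle of the solution set, but no dimension (Theorem~\ref{thm:main}). That theorem also covers bounded, strictly feasible second-order cone programs (SOCPs) and the dual part of the IDV. We then prove that, on instances with $\delta\ge d^{-6}$, every algorithm needs $\Omega(n+d)$ products. A method that visits all ellipsoids in each iteration needs $\Omega(nd)$, and a deterministic method needs $\Omega(nd^{1/3})$ when $n\ge5d^{1/3}$ (Theorems~\ref{thm:rand} and~\ref{thm:det}). When $d$ is very large compared with $n$ and $1/\delta$, the earlier dimension-free bounds can be better than ours.

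Our algorithm stores one dual vector per ellipsoid and updates one of them at a time, as in dual coordinate methods \cite{SSZ}. Its candidate solution is the mean of an exponentially tilted measure on an outer approximation of the solution set. This construction underlies the entropic barrier \cite{BE}. The closest earlier method is that of Dong et al.\ \cite{DJLPY}, who used it to combine cutting planes with interior-point steps. Their query bound is the sum of the block dimensions, which here is of order $nd$. The use of random sketches to find blocks whose slacks have moved comes from \cite{BLSS}. Our main step is Lemma~\ref{lem:descent}. It shows that any block whose slack is far from the one predicted by its dual vector yields either a good dual step or a good cut, with a gain that does not depend on the dimension of the block.

\section{Barriers and log-concave distributions}
Let $K$ be a closed, convex, pointed cone with nonempty interior, and let $K^*$ be its dual cone. Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K^*$, so that $\nu\ge1$ and $F(ty)=F(y)-\nu\log t$. For $y\in\inter K^*$, write
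\[
 a(y):=-\nabla F(y),\quad H(y):=\nabla^2F(y),\quad
 \|v\|_y:=\|H(y)^{1/2}v\|,\quad \|x\|_y^*:=\|H(y)^{-1/2}x\|.
\]

\begin{proposition}[{\cite[Chapter 2]{NN}}]\label{prop:barrier}
For every $y\in\inter K^*$ the following hold.
\begin{enumerate}
\item[(i)] If $\|v\|_y\le1$, then $y+v\in K^*$. If $\|v\|_y\le\frac12$, then $F(y+v)\le F(y)-a(y)^Tv+\|v\|_y^2$.
\item[(ii)] If $\|x-a(y)\|_y^*<1$, then $x\in\inter K$.
\item[(iii)] $a(y)^Ty=\nu$ and $\|y\|_y=\|a(y)\|_y^*=\sqrt\nu$.
\end{enumerate}
\end{proposition}

Part (ii) is the Dikin ellipsoid property of the conjugate barrier, whose Hessian at $a(y)$ is $H(y)^{-1}$. We also need two estimates for log-concave variables. They apply to every nonzero linear function of a random vector with a log-concave density.

\begin{proposition}\label{prop:lc}
Let $Z$ be a real random variable with a log-concave density, mean $m$ and standard deviation $s$. Then
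\begin{enumerate}
\item[(i)] $\Pr(Z<0)\ge 1/e-\max\{m,0\}/s$;
\item[(ii)] $\log\E e^{tZ}\le tm+6t^2s^2$ whenever $|t|s\le\frac12$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \cite[Lemmas 5.4, 5.5 and 5.7]{LV07}, we have $\Pr(Z\le m)\ge1/e$, the density of $Z$ is at most $1/s$, and $\Pr(|Z-m|>rs)\le e^{1-r}$. The first two facts give (i). The third gives $\E|Z-m|^k\le e\,k!\,s^k$, so
\[
 \E e^{t(Z-m)}\le1+e\sum_{k\ge2}(|t|s)^k\le1+6t^2s^2.\qedhere
\]
\end{proof}

\section{Ellipsoid separation as a conic system}
Let the ellipsoids be $\{c_i+A_ip:\|p\|\le1\}$ for $i=1,\dots,n$, with $A_i\in\R^{d\times d}$ nonsingular. Each has a label $\sigma_i\in\{-1,1\}$, and both labels occur. Let $\delta$ be the distance between the convex hulls of the two classes. We assume the normalization
\begin{equation}\label{A}\tag{A}
 \|c_i\|\le1,\qquad\|A_i\|\le1,\qquad i=1,\dots,n,
\end{equation}
which implies $\delta\le2$. The centers and labels are known. A \emph{product} is the evaluation of $A_ip$ or $A_i^Tp$ for one index $i$ and one vector $p$, both chosen adaptively. Arithmetic is exact.

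For $x=(x_0,\bar x)$ define the slack $\slack(x):=x_0-\|\bar x\|$, and let $\mL:=\{x:\slack(x)\ge0\}$ be the second-order cone of the appropriate dimension. Put
\begin{equation}\label{eq:Mi}
 M_i(h,w):=\bigl(\sigma_i(c_i^Tw-h),\,A_i^Tw\bigr).
\end{equation}
The minimum of $\sigma_i(w^Tz-h)$ over the $i$th ellipsoid is $\slack(M_i(h,w))$. Hence the hyperplane $\{z:w^Tz=h\}$, suitably oriented, solves the ESP exactly when $M_i(h,w)\in\inter\mL$ for all $i$. Applying $M_i$ or $M_i^T$ costs one product.

We therefore study the general system
\begin{equation}\label{eq:system}
 \text{find }u\in\R^N\text{ such that }M_iu\in\inter K_i,\qquad i=1,\dots,n.
\end{equation}
Here a product is one application of some $M_i$ or $M_i^T$. Each cone $K_i$ is known, together with a barrier $F_i$ for $K_i^*$ of parameter $\nu_i$ and a point $e_i\in\inter K_i^*$ with $F_i(e_i)=0$. We write $a_i$ and $H_i$ for the associated maps, and set $\nu:=\max_i\nu_i$ and $\bar\nu:=\sum_i\nu_i$. We assume that there are a unit vector $u^*$ and a number $\rho\in(0,1]$ such that
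\begin{equation}\label{B}\tag{B}
 \|M_i^Te_i\|\le1,\qquad M_iu^*-\rho\,a_i(e_i)\in K_i,\qquad i=1,\dots,n.
\end{equation}
Let $\gamma$ be the standard Gaussian measure on $\R^N$. The solution cone and its \emph{solid angle} are
\[
 \mF:=\{u:M_iu\in K_i\text{ for all }i\},\qquad\alpha:=\gamma(\mF).
\]
For $K_i=\mL$ we always take $F_i(y)=-\log\bigl(4(y_0^2-\|\bar y\|^2)\bigr)$ and $e_i=(\frac12,0)$. Then $\nu_i=2$ and $a_i(e_i)=(4,0)$. The next two lemmas bound $\rho$ and $\alpha$ in this case.

\begin{lemma}\label{lem:angle}
Suppose that $K_i=\mL$, $\|M_i\|\le2$ and $\slack(M_iu^*)\ge\theta>0$ for all $i$, where $\|u^*\|=1$. Then \eqref{B} holds with $\rho=\theta/4$. Moreover, let $U\subseteq\R^N$ be a subspace of dimension $k\ge1$, and let $\tau$ be the largest Frobenius norm of the restriction of an $M_i$ to $U^\perp$. Then
\[
 \log(1/\alpha)=O\!\left(k\log\frac6\theta+\frac{\tau^2\log 2n}{\theta^2}\right).
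\]
In particular, $\log(1/\alpha)=O(N\log(6/\theta))$.
\end{lemma}
\begin{proof}
Note that $\theta\le2$. The first claim follows from the values of $e_i$ and $a_i(e_i)$. For the second, put $b:=\tau(1+\sqrt{2\log2n})$ and
\[
 E:=\bigl\{u_1+u_2:\ u_1\in U,\ u_2\in U^\perp,\ \|u_1\|\le\sqrt{2k}\,\theta/3,\ \max_i\|M_iu_2\|\le b\bigr\}.
\]
Under $\gamma$, Markov's inequality gives $\|u_1\|\le\sqrt{2k}$ with probability at least $\frac12$. Shrinking this ball by the factor $\theta/3$ retains at least the fraction $(\theta/3)^k$ of its measure. Each function $\|M_iu_2\|$ has mean at most $\tau$ and is $\tau$-Lipschitz, so by Gaussian concentration it exceeds $b$ with probability at most $1/(2n)$. Since $u_1$ and $u_2$ are independent, $\gamma(E)\ge\frac14(\theta/3)^k$.

The slack is superadditive and satisfies $\slack(x)\ge-\sqrt2\|x\|$. Thus, for $\lambda:=\sqrt{2k}+\sqrt2\,b/\theta$ and $u=u_1+u_2\in E$,
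\[
 \slack(M_i(\lambda u^*+u))\ge\lambda\theta-3\|u_1\|-\sqrt2\,b\ge0.
\]
So $\lambda u^*+E\subseteq\mF$. As $E=-E$, we conclude that
\[
 \alpha\ge e^{-\lambda^2/2}\int_E\cosh(\lambda u^Tu^*)\,d\gamma(u)\ge\tfrac14e^{-\lambda^2/2}(\theta/3)^k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:margin}
If \eqref{A} holds and $\delta>0$, the maps \eqref{eq:Mi} satisfy the hypotheses of Lemma~\ref{lem:angle} with $\theta=\delta/3$.
\end{lemma}
\begin{proof}
We have $\|M_i\|^2\le1+\|c_i\|^2+\|A_i\|^2\le3$. Let $\{z:w^Tz=h\}$, with $\|w\|=1$, be the perpendicular bisector of a shortest segment between the two hulls, oriented toward the positive class. Then $\slack(M_i(h,w))\ge\delta/2$ for all $i$. The hyperplane passes between two centers, so $|h|\le1$. Dividing $(h,w)$ by its norm, which is at most $\sqrt2$, gives $u^*$.
\end{proof}

\section{Dual block descent with cuts}
Set
\[
 \beta:=10^{-5}\nu^{-2},\qquad\varepsilon_0:=\frac1{480\nu}.
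\]
The algorithm maintains vectors $y_i\in\inter K_i^*$ and a polyhedral cone $P\supseteq\mF$. It decreases the potential
\begin{equation}\label{eq:psi}
 \Psi:=\beta\sum_{i=1}^nF_i(y_i)+\log\int_Pe^{g^Tu}\,d\gamma(u),\qquad g:=\beta\sum_{i=1}^nM_i^Ty_i.
\end{equation}
Let $\pi$ be the normal distribution $\mathcal N(g,I)$ conditioned on $P$. It is log-concave. Denote its mean by $\mu$, and the standard deviation of the function $u\mapsto p^Tu$ under $\pi$ by $\sd(p)$.

If $P=\R^N$, the last term of $\Psi$ equals $\frac12\|g\|^2$ and $\mu=g$. In that case $\Psi$ is a barrier analogue of the conic least-squares objective of \cite{HV}, and $\mu$ plays the role of their residual. In general, the gradient of $\Psi$ with respect to $y_i$ is $\beta(M_i\mu-a_i(y_i))$. This suggests measuring the error of block $i$ at a point $u$ by
\[
 R_i(u):=\|M_iu-a_i(y_i)\|^*_{y_i}.
\]
By Proposition~\ref{prop:barrier}(ii), the point $u$ solves \eqref{eq:system} if $R_i(u)<1$ for all $i$.

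Evaluating all of these errors would cost $n$ products, so we estimate them. To \emph{sketch} block $i$, draw a fresh matrix $G_i$ with $\ell$ rows and independent $\mathcal N(0,1/\ell)$ entries, and compute $G_iH_i(y_i)^{-1/2}M_i$ using $\ell$ products with $M_i^T$. The estimate
\[
 \widehat R_i(u):=\bigl\|G_iH_i(y_i)^{-1/2}\bigl(M_iu-a_i(y_i)\bigr)\bigr\|
\]
is then available at every $u$ without further products.

\paragraph{The algorithm.}
The parameters are a budget $T$ and a sketch size $\ell$. Start with $y_i=e_i/n$ and $P=\R^N$, compute the vectors $M_i^Ty_i$, and sketch every block. Each iteration consists of the following steps.
\begin{enumerate}
\item Compute an approximate mean $u$, satisfying $|p^T(u-\mu)|\le\varepsilon_0\sd(p)$ for all $p\in\R^N$.
\item If $\widehat R_i(u)\le\frac58$ for all $i$, return $u$. Otherwise \emph{select} the least $i$ with $\widehat R_i(u)>\frac58$.
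\item Compute $x=M_iu$ and $R=R_i(u)$. If $R\le\frac12$, report failure. Otherwise compute
\[
 v=\frac{H_i(y_i)^{-1}(a_i(y_i)-x)}{R},\qquad p=M_i^Tv,
\]
and a number $\hat s$ with $\frac12\sd(p)\le\hat s\le2\sd(p)$.
\item If $\hat s\ge60\nu R$, intersect $P$ with the two halfspaces $\{u':(y_i\pm v)^TM_iu'\ge0\}$. Otherwise replace $y_i$ by $y_i+v/(8R)$.
\item Discard the sketch of block $i$ and sketch it again.
\end{enumerate}
The algorithm also reports failure after $T$ iterations, or if $\gamma(P)=0$.

Since $\|v\|_{y_i}=1$, Proposition~\ref{prop:barrier}(i) shows that Step 4 preserves $P\supseteq\mF$ and $y_i\in\inter K_i^*$. The vectors $M_i^Ty_i$ are updated from $p$. Thus $g$ and $P$ are known explicitly, and computing $u$ and $\hat s$ requires no products. A run uses at most $(n+T)(\ell+2)$ products.

The points $u$ depend on the sketches through the earlier selections. The next lemma shows that the estimates are accurate in spite of this.

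\begin{lemma}\label{lem:sketch}
There is an absolute constant $C$ with the following property. If $0<\zeta\le\frac12$ and $\ell\ge C\log((n+T)/\zeta)$, then with probability at least $1-\zeta$ every estimate used in the run satisfies
\begin{equation}\label{eq:accurate}
 \tfrac34R_i(u)\le\widehat R_i(u)\le\tfrac54R_i(u).
\end{equation}
\end{lemma}
\begin{proof}
At most $n+T$ sketches are drawn. Generate the $r$th from its own infinite array of Gaussian variables. Fix $r$ and condition on all the other randomness. If the $r$th sketch $G$ is drawn, its block $i$ and the current vector $y_i$ do not depend on $G$.

Consider a shadow run that agrees with the real run until $G$ is drawn, and afterwards omits block $i$ from Step 2. The shadow run never reads $G$, so its at most $T$ points $u$ are fixed by our conditioning. As long as the real run does not select $i$, it takes the same action as the shadow run. When it does select $i$, it stops using $G$. Hence $G$ is applied only to vectors $H_i(y_i)^{-1/2}(M_iu-a_i(y_i))$ in which $u$ is a point of the shadow run.

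For a fixed vector $z$, the ratio $\ell\|Gz\|^2/\|z\|^2$ has the $\chi^2_\ell$ distribution. So each of these $T$ vectors violates \eqref{eq:accurate} with probability at most $2e^{-c\ell}$, for an absolute constant $c>0$. The total failure probability is at most $2(n+T)Te^{-c\ell}$.
\end{proof}

If \eqref{eq:accurate} holds, Step 3 never reports failure. Moreover, a returned point has $R_i(u)\le\frac56$ for all $i$, so it solves \eqref{eq:system}. We now show that every iteration that does not stop makes progress.

\begin{lemma}\label{lem:descent}
Each execution of Step 4 decreases $\Psi$ by at least $\beta/60$.
\end{lemma}
\begin{proof}
Write $y=y_i$, $a=a_i(y_i)$ and $s=\sd(p)$, and let $\xi$ be a random vector with law $\pi$. We have $R>\frac12$, $\|v\|_y=1$ and $v^T(x-a)=-R$.

Suppose first that the halfspaces are added, so that $s\ge30\nu R$. By Proposition~\ref{prop:barrier}(iii),
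\begin{equation}\label{eq:cutvalue}
 (y\pm v)^Tx\le\|y\pm v\|_y\bigl(\|a\|^*_y+R\bigr)\le(\sqrt\nu+1)(\sqrt\nu+R)\le6\nu R.
\end{equation}
The variables $Z_\pm:=(y\pm v)^TM_i\xi$ differ by $2p^T\xi$. Therefore one of them, say $Z$, has standard deviation $s'\ge s$. By Step 1 and \eqref{eq:cutvalue}, $\E Z\le6\nu R+\varepsilon_0s'$. Proposition~\ref{prop:lc}(i) now gives
\[
 \Pr(Z<0)\ge\frac1e-\frac15-\frac1{480}>\frac17.
\]
The integral in \eqref{eq:psi} is multiplied by at most $\frac67$, so $\Psi$ decreases by more than $\frac17$.

Suppose instead that $y$ is replaced by $y+tv$, where $t=1/(8R)\le\frac14$. Then $s\le120\nu R$, and hence $\varepsilon_0s\le R/4$ and $ts\le15\nu$. By Proposition~\ref{prop:barrier}(i), the first term of $\Psi$ changes by at most $\beta(-t\,a^Tv+t^2)$. Since $\beta ts\le\frac12$, Proposition~\ref{prop:lc}(ii) shows that the second term changes by
\[
 \log\E e^{\beta t\,p^T\xi}\le\beta t\,p^T\mu+6\beta^2t^2s^2\le\beta t\bigl(v^Tx+R/4\bigr)+1350\,\beta^2\nu^2.
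\]
The total change is therefore at most
\[
 \beta\left(-\frac34tR+t^2+1350\,\beta\nu^2\right)\le\beta\left(-\frac3{32}+\frac1{16}+0.0135\right)\le-\frac\beta{60}.\qedhere
\]
\end{proof}

\section{A data-dependent bound on the number of products}
It remains to limit the total decrease of the potential. We do so by restricting the integral in \eqref{eq:psi} to a translate of the solution cone.

\begin{lemma}\label{lem:range}
Under \eqref{B}, the total decrease of $\Psi$ during a run is at most
\[
 \beta\bar\nu\log(n/\rho)+2\log(1/\alpha)+\tfrac32.
\]
\end{lemma}
\begin{proof}
Initially $\|g\|\le\beta\le1$, so $\Psi\le\beta\bar\nu\log n+\frac12$.

Now consider any later state, and let $u\in u^*+\mF$. Then $M_iu-\rho\,a_i(e_i)\in K_i$, and so $y_i^TM_iu\ge\rho\,a_i(e_i)^Ty_i$. Homogeneity and convexity of $F_i$ give
\[
 F_i(y_i)+\nu_i\log(1/\rho)=F_i(\rho y_i)\ge-a_i(e_i)^T(\rho y_i-e_i)\ge-\rho\,a_i(e_i)^Ty_i.
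\]
Adding these inequalities over $i$ yields $\beta\sum_iF_i(y_i)+g^Tu\ge-\beta\bar\nu\log(1/\rho)$. Since $u^*+\mF\subseteq\mF\subseteq P$, it follows that
\[
 \Psi\ge-\beta\bar\nu\log(1/\rho)+\log\gamma(u^*+\mF).
\]
Finally, let $\varphi(u):=\exp(-u^Tu^*-\frac12)$. The Cauchy--Schwarz inequality gives
\[
 \alpha^2\le\int_{\mF}\varphi\,d\gamma\int_{\R^N}\varphi^{-1}\,d\gamma=\gamma(u^*+\mF)\cdot e,
\]
so $\log\gamma(u^*+\mF)\ge-2\log(1/\alpha)-1$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that \eqref{B} holds, let $0<\zeta\le\frac12$, and put
\[
 \Lambda:=\bar\nu\log\frac{2n}\rho+\nu^2\log\frac2\alpha.
\]
There is a randomized algorithm that, with probability at least $1-\zeta$, solves \eqref{eq:system} using $O(\Lambda\log(\Lambda/\zeta))$ products. It does not need to know $\rho$ or $\alpha$, and it never returns an incorrect point.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:descent} and~\ref{lem:range}, Step 4 is executed fewer than $T_0$ times, for some $T_0=O(\Lambda)$. Also $\gamma(P)\ge\alpha>0$ throughout. Hence a run with budget $T\ge T_0$ returns a solution whenever \eqref{eq:accurate} holds.

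Run the algorithm with $T=n,2n,4n,\dots$, choosing $\ell$ as in Lemma~\ref{lem:sketch}. Check each returned point exactly, at the cost of $n$ products, and stop at the first solution. The first run with $T\ge T_0$ succeeds with probability at least $1-\zeta$. Since $n=O(\Lambda)$, the runs up to that one use $O(\Lambda\log(\Lambda/\zeta))$ products in total.
\end{proof}

\begin{theorem}\label{thm:esp}
Suppose that \eqref{A} holds and $\delta>0$, and let $0<\zeta\le\frac12$. With probability at least $1-\zeta$, a strictly separating hyperplane is found using $O(\Lambda\log(\Lambda/\zeta))$ products, where
\[
 \Lambda=O\!\left(n\log\frac{2n}\delta+\log\frac1\alpha\right)=O\!\left((n+d)\log\frac{2n}\delta\right).
\]
The value of $\delta$ need not be known.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} to the maps \eqref{eq:Mi}, for which $N=d+1$, $\nu=2$ and $\bar\nu=2n$. Lemmas~\ref{lem:angle} and~\ref{lem:margin} give $\rho=\delta/12$ and $\log(1/\alpha)=O(d\log(18/\delta))$.
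\end{proof}

The algorithm adapts to low-dimensional structure without being told of it. For any subspace as in Lemma~\ref{lem:angle}, the number of products is $\tO(n+k+\tau^2/\delta^2)$, with no dependence on $d$.

We next pass from feasibility to optimization. Consider the SOCP
\begin{equation}\label{eq:socp}
 \min\bigl\{f^Tz:\ z\in\R^d,\ \|z\|\le1,\ M_i(1,z)\in\mL\text{ for }i=1,\dots,n\bigr\},
\end{equation}
in which $f$ is known and the cones may have any dimensions.

\begin{corollary}\label{cor:socp}
Suppose that $\|f\|\le1$ and $\|M_i\|\le2$. Suppose also that a number $r\in(0,\frac12]$ is known such that some $z_0$ with $\|z_0\|\le\frac12$ satisfies $\slack(M_i(1,z_0))\ge r$ for all $i$. Let $0<\varepsilon\le1$. With probability at least $1-\zeta$, a feasible point of \eqref{eq:socp} within $\varepsilon$ of the optimal value can be found using $\tO(n+d)$ products.
\end{corollary}
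\begin{proof}
Let $z^*$ be optimal and $f^*=f^Tz^*\in[-1,\frac12]$. For a level $\lambda\in[-1,1]$, consider the system of $n+2$ constraints
\[
 M_iu\in\inter\mL\ \ (i=1,\dots,n),\qquad u\in\inter\mL,\qquad(\lambda u_0-f^T\bar u,\,0)\in\inter\mL
\]
in $u=(u_0,\bar u)$. A solution gives the feasible point $\bar u/u_0$, whose value is less than $\lambda$.

If $\lambda\ge f^*+\varepsilon/2$, all slacks at $u=\bigl(1,\,z^*+\frac\varepsilon8(z_0-z^*)\bigr)$ are at least $\varepsilon r/8$, and $\|u\|\le\sqrt2$. By Lemma~\ref{lem:angle} and the proof of Theorem~\ref{thm:main}, a single run with a known budget $T=O((n+d)\log(2n/(\varepsilon r)))$ then succeeds whenever \eqref{eq:accurate} holds.

Solve the system at $\lambda=1$, and then bisect the interval $[-1,1]$, lowering the upper end after a verified solution and raising the lower end otherwise. Choose $\ell$ so that \eqref{eq:accurate} holds in all $O(\log(2/\varepsilon))$ runs with probability at least $1-\zeta$. On that event the lower end stays below $f^*+\varepsilon/2$. Once the interval has length at most $\varepsilon/2$, the last solution found has value below $f^*+\varepsilon$.
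\end{proof}

This applies to the IDV. Let $Q$ be the cone of all $(s,t,w)\in\R^{d+2}$ such that
\[
 -s-c_i^Tw\ge\|A_i^Tw\|\ \text{ if }\sigma_i=-1,\qquad -t+c_i^Tw\ge\|A_i^Tw\|\ \text{ if }\sigma_i=1.
\]
For PDHG with unit dual step size on the formulation of \cite{JMV,HV}, the dual part $v_D$ of the IDV is the Euclidean projection of $b=(1,1,0)$ onto $Q$. See \cite[Lemma 6.8]{JMV} and the proof of \cite[Theorem 1]{HV}.

\begin{corollary}\label{cor:idv}
Suppose that \eqref{A} holds, and let $0<\varepsilon\le1$. With probability at least $1-\zeta$, a vector within distance $\varepsilon$ of $v_D$ can be computed using $\tO(n+d)$ products. The bound does not depend on $\delta$, which may be zero.
\end{corollary}
\begin{proof}
The maximum of $b^Tz$ over $z\in Q$ with $\|z\|\le1$ is $\|v_D\|\le\sqrt2$. Apply Corollary~\ref{cor:socp} with $f=-b/\sqrt2$, $z_0=(-\frac14,-\frac14,0)$, $r=\frac14$ and accuracy $\varepsilon^2/4$. We obtain $z\in Q$ with $\|z\|\le1$ and $m:=\max\{b^Tz,0\}\ge\|v_D\|-\sqrt2\,\varepsilon^2/4$. Since $mz\in Q$,
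\[
 \|mz-v_D\|^2\le\|mz-b\|^2-\|v_D-b\|^2\le\|v_D\|^2-m^2\le\varepsilon^2.\qedhere
\]
\end{proof}

\paragraph{Semidefinite blocks.}
If every $K_i$ is a semidefinite cone with the log-determinant barrier, the factor $\nu^2$ in Theorem~\ref{thm:main} can be reduced to $\nu$. In the two cuts of Step 4, replace $y$ by $\tilde y:=y^{1/2}|y^{-1/2}vy^{-1/2}|\,y^{1/2}$, where $|\cdot|$ is the matrix absolute value. This costs one more product. We have $\tilde y\pm v\succeq0$ and $\|\tilde y\|_y=1$, so the bound in \eqref{eq:cutvalue} becomes $2(\sqrt\nu+R)\le6\sqrt\nu R$. Lemma~\ref{lem:descent} then holds with $\sqrt\nu$ in place of $\nu$ in $\beta$, in $\varepsilon_0$ and in the threshold of Step 4.

\paragraph{Arithmetic cost.}
The expensive task is to estimate the mean and covariance of $\pi$, a Gaussian restricted to an explicit cone with at most $2T$ facets. For the ESP this cone contains the ball of radius $\delta/9$ about $u^*$. Also $\|g\|\le2^{O(T)}$, because a dual step multiplies the first coordinate of $y_i$ by at most $\frac54$. The rounding and sampling algorithms of \cite{LV06} therefore supply $u$ and $\hat s$ in randomized polynomial time, at the price of an arbitrarily small additional failure probability. We have not tried to optimize this work, and we claim no improvement in arithmetic complexity.

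\section{Lower complexity bounds}
All of our hard instances have the same form. Let $j:=n-1$, and let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors of $\R^d$. The negative class is the ball of radius $\eta$ about the origin. The positive class consists of $j$ ellipsoids with
\[
 c_i=\theta\mathbf e_1,\qquad A_i=\eta I+B_i^T.
\]
The positive numbers $\theta$ and $\eta$ are known, and the matrices $B_i$ are hidden. We orient the normal $w$ of a separating hyperplane so that $w_1>0$.

\begin{lemma}\label{lem:template}
The normal $w$ of any strict separator satisfies $\|B_iw\|<\theta w_1$ for all $i$. If a unit vector $w$ satisfies $B_iw=0$ for all $i$, then $\delta\ge\theta w_1-2\eta$.
\end{lemma}
\begin{proof}
The minimum of $w^Tz$ over the $i$th ellipsoid, less its maximum over the ball, equals $\theta w_1-\|A_i^Tw\|-\eta\|w\|$. Both claims follow, since $\|B_iw\|\le\|A_i^Tw\|+\eta\|w\|$.
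\end{proof}

The next proof uses the hidden Wishart technique of Braverman et al.\ \cite{BHSW}. Compare also the lower bound for rank testing in \cite{SWYZ}.

\begin{theorem}\label{thm:rand}
Let $n\ge2$ and let $d$ be sufficiently large. Suppose that a randomized algorithm uses at most $q$ products and, on every instance satisfying \eqref{A} and $\delta\ge d^{-6}$, finds a strict separator with probability at least $\frac23$. Then $q>\max\{n-1,d\}/10$.
\end{theorem}
\begin{proof}
We bound the success probability on a random instance, so we may fix the randomness of the algorithm.

Suppose that $q\le j/10$. Take $\theta=\frac14$, $\eta=\frac1{50}$ and $z_\pm=(\mathbf e_1\pm\mathbf e_2)/\sqrt2$. Choose an index $i$ and a sign uniformly at random, set $B_i=\frac12z_\pm z_\pm^T$, and let the other hidden matrices be zero. Lemma~\ref{lem:template} with $w=z_\mp$ gives $\delta\ge\frac1{10}$. A separator must satisfy $|w_1\pm w_2|<w_1/\sqrt2$, and no $w$ satisfies this for both signs. With probability at least $\frac9{10}$, the index $i$ is not used in the run in which all hidden matrices are zero. In that case the output does not depend on the sign. The success probability is therefore at most $\frac1{10}+\frac12<\frac23$.

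Now suppose that at most $d/10$ products involve $A_1$. Take $\theta=d^{-5}$ and $\eta=d^{-6}$. Let $W=XX^T$, where $X$ is a $d\times m$ standard Gaussian matrix. Set $B_1=W/(9d)$, and let the other hidden matrices be zero. We compare the cases $m=d-1$ and $m=d$. Normalize the output $w$, append one more product to compute $Ww$, and consider the event
\[
 \mathcal E:=\{w^TWw<9d^{-4}\},
\]
which is determined by the answers to the products.

If $m=d-1$, the kernel of $W$ is a uniformly random line. With probability $1-o(1)$, it contains a unit vector whose first coordinate is at least $3/d$, and $\|W\|\le8d$. Then \eqref{A} holds and $\delta\ge d^{-6}$. By Lemma~\ref{lem:template}, success implies $\mathcal E$. Thus $\Pr(\mathcal E)\ge\frac23-o(1)$.

If $m=d$, then $\mathcal E$ implies $\|X^Tw\|<3d^{-2}$. Some coordinate of $w$ has magnitude at least $d^{-1/2}$, so some row of $X$ is within $3d^{-3/2}$ of the span of the others. Each such distance is the absolute value of a standard Gaussian. Thus $\Pr(\mathcal E)\le3d^{-1/2}$.

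To reach a contradiction, we show that the answers in the two cases are within total variation distance $\frac16$. We may assume that the query vectors are orthonormal. Let $p$ be the first. Rotating the columns of $X$ so that $X^Tp$ lies along the first axis gives
\[
 W=(\chi p+\xi)(\chi p+\xi)^T+W'.
\]
Here $\chi^2$ is chi-squared with $m$ degrees of freedom, $\xi$ is standard Gaussian on $p^\perp$, and $W'$ is Wishart on $p^\perp$ with $m-1$ degrees of freedom. The three are independent. The answer $Wp=\chi^2p+\chi\xi$ carries the same information as $(\chi,\xi)$, and later products are equivalent to products with $W'$. By induction, the answers are a function, the same for both values of $m$, of independent Gaussian vectors and at most $d/10+1$ independent chi-squared variables with $m,m-1,\dots$ degrees of freedom.

The Kullback--Leibler divergence between $\chi^2_k$ and $\chi^2_{k-1}$ is the Bregman divergence of $\log\Gamma$ between $(k-1)/2$ and $k/2$. Since $(\log\Gamma)''(x)\le1/(x-1)$, it is at most $1/(4(k-3))$, which is at most $1/(2d)$ for the values of $k$ that occur. The total divergence is at most $\frac1{20}+o(1)$. Pinsker's inequality now gives the required bound.
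\end{proof}

The second part of the proof counts only products with $A_1$. Consequently, any method that applies every $A_i$ a constant number of times per iteration, as FISTA and PDHG do, needs $\Omega(d)$ iterations and $\Omega(nd)$ products on this class.

Finally, we show that Theorem~\ref{thm:esp} requires randomization. As in the resisting oracle of Woodworth and Srebro \cite{WS}, the adversary hides each link of a chain in a block that has just been neglected. Here there may be far more than $d$ queries, so a link cannot be made orthogonal to all of them. We use links of high rank instead, and remove from each the directions that its block has already seen.

\begin{theorem}\label{thm:det}
Let $d\ge11$ and $n\ge5d^{1/3}$. A deterministic algorithm that finds a strict separator for every instance satisfying \eqref{A} and $\delta\ge1/(8\sqrt d)$ uses $\Omega(nd^{1/3})$ products in the worst case.
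\end{theorem}
\begin{proof}
Set
\[
 T=\bigl\lfloor((d-1)/10)^{1/3}\bigr\rfloor,\qquad m=10T^2,\qquad\theta=\frac1{8T},\qquad\eta=\frac\theta{4\sqrt{T+1}}.
\]
Then $j\ge8T$ and $d\ge1+Tm\ge m+T$. Suppose that the algorithm uses at most $T\lfloor j/4\rfloor$ products. Divide them into $T$ consecutive phases of at most $\lfloor j/4\rfloor$ products each.

Let $w^{(1)},\dots,w^{(T)}\in\R^m$ be disjoint groups of coordinates of $w\in\R^d$, none containing $w_1$. Fix a unit vector $z\in\R^m$. For orthogonal matrices $Q_t$ to be chosen below, define
\[
 X_0w:=w_1z,\qquad X_tw:=Q_tw^{(t)},\qquad L_t:=X_t-X_{t-1},\qquad t=1,\dots,T.
\]

\emph{The adversary.} All hidden matrices start at zero, and products are answered with the current matrices. Call one of the $j$ blocks \emph{light} if it has been used at most $T$ times. At the end of phase $t$, call a block \emph{eligible} if it is light, was not used in phase $t$, and has not been chosen before. At least $j-j/4-j/4-T\ge3j/8$ blocks are eligible. The adversary chooses an eligible block $i_t$ and then the matrix $Q_t$. Let $S_t$ be the span of the vectors submitted to block $i_t$ so far, so that $\dim S_t\le T$ and $S_1=\{0\}$. The adversary sets
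\[
 B_{i_t}:=\lambda_tJ_t\Pi_tL_t.
\]
Here $\Pi_t$ is the orthogonal projection onto $(L_tS_t)^\perp$, and $J_t:\R^m\to\R^d$ is an isometry whose range is orthogonal to $S_t$. The number $\lambda_t\in[\frac14,\frac12]$ is chosen so that $A_{i_t}$ is nonsingular, which excludes only finitely many values.

Both $B_{i_t}$ and $B_{i_t}^T$ vanish on $S_t$, so all earlier answers remain correct. Since $\|L_t\|\le\sqrt2$, the final instance satisfies \eqref{A}. The vector with $w_1=1$, $w^{(t)}=Q_t^Tz$ and all other coordinates zero has norm $\sqrt{T+1}$ and lies in the kernel of every $L_t$. Lemma~\ref{lem:template} therefore gives
\[
 \delta\ge\frac1{16T\sqrt{T+1}}\ge\frac1{8\sqrt d}.
\]

\emph{The choices.} Let $w$ be the normal output by the algorithm, and let $S_{T+1}$ be its span. Define $V_0:=\{0\}$ and $V_t:=V_{t-1}+X_t(S_t+S_{t+1})$. We claim that the choices can be made so that
\begin{equation}\label{eq:loss}
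 \dist(z,V_t)^2\ge\Bigl(1-\frac2{3T}\Bigr)\dist(z,V_{t-1})^2,\qquad t=1,\dots,T.
\end{equation}
Choose any eligible block as $i_1$. When $Q_t$ is to be chosen, $V_{t-1}$ and $S_t$ are already fixed, and $\dim V_{t-1}^\perp\ge m-2T^2=8T^2$. If $t<T$, the candidates for $S_{t+1}$ are the current spans of the light blocks, because $i_{t+1}$ will not be used in phase $t+1$. If $t=T$, the output is already known and there is a single candidate.

Fix a candidate $S$ and let $Q_t$ be Haar distributed. The projection of $X_t(S_t+S)$ onto $V_{t-1}^\perp$ has dimension at most $2T$, and its law is invariant under rotations of $V_{t-1}^\perp$. Adding it to $V_{t-1}$ thus removes an expected fraction of at most $2T/(8T^2)=1/(4T)$ of $\dist(z,V_{t-1})^2$. For $t=T$, some $Q_t$ therefore satisfies \eqref{eq:loss}. For $t<T$, fix $Q_t$ so that the fractions of the light blocks sum to at most $j/(4T)$. At the end of the next phase, one of the at least $3j/8$ eligible blocks has a fraction of at most $2/(3T)$. Choosing it as $i_{t+1}$ proves the claim.

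\emph{The contradiction.} By \eqref{eq:loss}, $\dist(z,V_T)^2\ge\frac13$. The subspace $V_T$ contains $X_Tw$ and every $L_tS_t$. If the output is a strict separator, Lemma~\ref{lem:template} gives
\[
 \dist(L_tw,V_T)\le\|\Pi_tL_tw\|=\|B_{i_t}w\|/\lambda_t<4\theta w_1.
\]
Since $w_1z=X_Tw-\sum_{t=1}^TL_tw$, we obtain $w_1/\sqrt3<4T\theta w_1=w_1/2$. This is impossible because $w_1>0$.
\end{proof}

Two questions remain open. For $n\ge d$, the deterministic complexity lies between the orders $nd^{1/3}$ and $nd$, and we have not determined it. Also, our sketches use the factors $A_i$, and we do not know whether $\tO(n+d)$ products with the matrices $A_iA_i^T$ alone would suffice.

\section*{AI Declaration}
The results and text of this paper were produced by an AI system.

\end{document}
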